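# Exact Bias Correction in Autoregressive and Fractional Models: A Sub-sample Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackknife corrections for time series remove the leading term of the bias, and their weights are tuned to limit the resulting increase in variance. We ask whether the whole bias can be removed, at a fixed sample size, with no increase in asymptotic variance. For Gaussian autoregressions of every order, with unknown innovation variance, it can. We construct estimators that are exactly unbiased and asymptotically efficient throughout the stationary model with unknown mean. If the mean is known, exact unbiasedness extends to unit and explosive roots and to arbitrary initial values. In the first-order case the variance can then be held within a constant factor of the Cramér–Rao bound, uniformly up to and through the unit root. With an unknown intercept and a fixed initial value, by contrast, no estimator with mean squared error of order $n^{-2}$ at the unit root is free of first-order bias nearby. We also give an exactly unbiased, root-$n$ consistent estimator of the memory parameter of fractional noise. In every other ARMA or ARFIMA model, no dynamic parameter has an unbiased estimator.

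*Keywords:* Unbiased estimation; bias adjustment; autoregression; long memory; unit root; inverse autocovariances.

*MSC2020 subject classifications:* Primary 62M10; Secondary 62F10, 62F12.

## 1 Introduction

The persistence of interest rates, output and volatility is commonly measured by fitting a member of the ARFIMA$(p,d,q)$ family,
$$
\phi(B)(1-B)^d(y_t-\mu)=\theta(B)\varepsilon_t. \tag{1}
$$
Here $B$ is the lag operator, $\phi(z)=1-\sum_{j=1}^p\phi_jz^j$, $\theta(z)=1+\sum_{j=1}^q\theta_jz^j$, and the $\varepsilon_t$ are independent $N(0,\sigma^2)$. The usual estimators of the dynamic parameters $d$, $\phi_j$ and $\theta_j$ are biased. For autoregressions the problem was studied by Hurwicz (1950), and it was for serial correlation that Quenouille (1949) introduced the jackknife.

Most remedies cancel terms in an expansion of the bias. For autoregressions, analytical corrections are given by Kendall (1954) and Shaman and Stine (1988), and jackknife corrections by Phillips and Yu (2005) and Chambers (2013). Chen and Yu (2015) choose jackknife weights that minimize variance at a unit root, and Chambers and Kyriacou (2018) show that near a unit root the bias-cancelling weights depend on the unknown local parameter. For the fractional parameter, Andrews and Guggenberger (2003) and Guggenberger and Sun (2006) reduce the bias of log-periodogram regression at the price of a larger variance. Nadarajah, Martin and Poskitt (2019) carry the Chen–Yu weighting over to that setting, with the aim of reducing bias at no cost in asymptotic variance. Their paper is our starting point. We pursue its aim to the limit and ask when the bias can be made exactly zero.

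Earlier exact results concern different criteria or sampling schemes. Andrews (1993) gives a *median*-unbiased estimator for the first-order autoregression; see also Andrews, Li and Zheng (2026). The estimator of Borisov and Konev (1977) is mean-unbiased but needs a random and unbounded sample size; see also Lai and Siegmund (1983). For a fixed sample size, Müller and Wang (2019) compute estimators that are *nearly* unbiased. To our knowledge, no exactly unbiased and asymptotically efficient estimator has been available, even for $p=1$.

Our approach, like the jackknife, combines estimates from non-overlapping sub-samples. It differs in that the estimates are multiplied, and their order in time matters. The derivative of the log spectral density is the product of $f'$ and $1/f$. In an autoregression each factor can be estimated without bias, and a finite sample version of this product rule holds for all roots and initial values. The resulting estimator is noisy. We make it efficient by a linear correction computed from *earlier* observations, which introduces no bias.

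The paper makes two contributions. First, it shows that complete bias removal in Gaussian autoregressions costs nothing in asymptotic variance. Second, it determines all models of the form (1) in which complete bias removal is possible. Table 1 summarizes the results.

**Table 1.** Exactly unbiased estimation with $\sigma^2$ unknown.

| Model | Possible? | Variance | Theorem |
|---|---|---|---|
| Stationary AR($p$), unknown mean | Yes | Asymptotically efficient | 1, 2 |
| AR($p$), no intercept, any roots and initial values | Yes | Asymptotically efficient at stable roots | 1, 2 |
| AR(1), no intercept, root up to and near unity | Yes | Uniformly of Cramér–Rao order | 3 |
| AR(1), unknown intercept, fixed initial value | No | | 4 |
| ARFIMA$(0,d,0)$, unknown mean | Yes | $O(n^{-1})$ | 5 |
| All other ARMA and ARFIMA models | No | | 6 |

Section 2 sets out the autoregressive model and the sub-sample estimators that we combine. Section 3 develops the new estimator and Section 4 gives its properties. Section 5 treats the fractional parameter, and Section 6 concludes. Proofs are in Appendix A, and three technical lemmas are in Appendix B. Throughout, $\mathcal F_t$ is generated by the observations up to time $t$, $\|\cdot\|_r$ is the $L^r$ norm, and $\to^D$ denotes convergence in distribution. The constant $C$ may change from line to line and never depends on $n$.

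## 2 Sub-sample estimation in autoregressions

### 2.1 The model

Write $\boldsymbol\phi=(\phi_1,\dots,\phi_p)^\top$, $x_t=(y_{t-1},\dots,y_{t-p})^\top$ and $\phi(z)=\prod_{i=1}^p(1-\rho_iz)$. We call the $\rho_i$ the roots, and say that they are stable if all $|\rho_i|<1$. The sample $y_1,\dots,y_n$ satisfies (A.1) and one of (A.2) and (A.3).

**(A.1)** For $t>p$, $y_t=c+\boldsymbol\phi^\top x_t+\varepsilon_t$, where $\varepsilon_t\sim N(0,\sigma^2)$ is independent of $\mathcal F_{t-1}$, and $\boldsymbol\phi$ and $\sigma^2>0$ are unknown.

**(A.2)** The roots are stable and the process is stationary, with unknown mean $\mu=c/\phi(1)$.

**(A.3)** The intercept $c$ is zero, $\boldsymbol\phi\in\mathbb R^p$ is unrestricted, and $y_1,\dots,y_p$ are arbitrary constants.

A *block* of length $L$ with origin $t$ consists of the state $x_{t+1}$ and the observations $y_{t+1},\dots,y_{t+L}$. The next block has origin $t+L$.

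**Definition 1.** A function $g(\boldsymbol\phi,\sigma^2)$ belongs to $\mathcal A_1$ if, for every integer $r\ge1$, there are a length $L$ and a statistic $\hat g$ of the block such that
$$
E(\hat g\mid\mathcal F_t)=g,\qquad E(|\hat g|^r\mid\mathcal F_t)\le C(1+|x_{t+1}|)^C \tag{2}
$$
for all $\boldsymbol\phi\in\mathbb R^p$, $\sigma^2>0$, $c\in\mathbb R$ and all states. The constant may depend on $r$ and the parameters. The larger class $\mathcal A_0$ is defined by requiring (2) only for $c=0$.

### 2.2 The inverse autocovariances

Define $K_j=K_{-j}$ by
$$
\sum_{|j|\le p}K_jz^j=\sigma^{-2}\phi(z)\phi(1/z).
$$
Up to a constant, these are the Fourier coefficients of $1/f$. We estimate them with the two-sided regression of Ogawara (1951).

Take origin $0$, put $t_i=i(p+1)$ for $i=1,\dots,N$, and let $L=t_N+p$. Regress $y_{t_i}$ on a constant and the $p$ variables $y_{t_i+j}+y_{t_i-j}$, $1\le j\le p$. With slopes $\hat b_j$ and residual sum of squares RSS, set
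$$
\hat K_0=\frac{N-p-3}{\mathrm{RSS}},\qquad \hat K_j=-\hat b_j\hat K_0. \tag{3}
$$

**Proposition 1.** *Let (A.1) hold.*

*(i) The classes $\mathcal A_0$ and $\mathcal A_1$ contain the constants and are closed under sums and products.*

*(ii) Each $K_j$ belongs to $\mathcal A_1$. If $N\ge2r+p+2$, then $E(\hat K_j\mid\mathcal F_0)=K_j$, and $E(|\hat K_j|^r\mid\mathcal F_0)$ is bounded uniformly in the state, in $c$, and in $(\boldsymbol\phi,\sigma^2)$ on compact sets.*

## 3 The exactly unbiased estimator

We seek an estimator with two properties:

**(P.1)** Its expectation equals $\boldsymbol\phi$ at every parameter value.

**(P.2)** Its asymptotic variance equals that of the maximum likelihood estimator whenever the roots are stable.

### 3.1 Derivation of an unbiased estimator

Recovering $\boldsymbol\phi$ from the $K_j$ alone requires a spectral factorization, which does not preserve unbiasedness. We use a bilinear identity instead. For sequences $u$ and $v$ define the discrete Wronskian
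$$
W(u,v)=\sum_{j=1}^pK_j\sum_{t=1}^j(u_{t-j}v_t-u_tv_{t-j}). \tag{4}
$$
Let $s_k=\sum_i\rho_i^k$ for $k\ge1$, with the convention $s_0=0$. Let $D_t=y_{t+1}-y_t$.

**Proposition 2.** *Let (A.1) hold, and relabel time so that a block has origin $0$. For every $k\ge1$, all roots and every state,*
$$
E\{W(y,B^{-k}y)\mid\mathcal F_0\}=s_k\qquad\text{if }c=0, \tag{5}
$$
$$
E\{W(D,B^{-k}D)\mid\mathcal F_0\}=2s_k-s_{k-1}-s_{k+1}\qquad\text{for every }c. \tag{6}
$$

Since (4) is linear in the $K_j$, they can be replaced by their estimates from the next block without changing these expectations. This leads to the following result, in which
$$
\omega=\phi(1)^2/4^p .
$$
Note that $0<\omega<1$ when the roots are stable.

**Proposition 3.** *Let (A.1) hold.*

*(i) Each $\phi_j$ belongs to $\mathcal A_0$.*

*(ii) The functions $\omega$ and $\omega\phi_j$ belong to $\mathcal A_1$.*

*(iii) For every $r$ there are an $L$ and a statistic $\tilde{\boldsymbol\phi}(y_1,\dots,y_L)$ that has mean $\boldsymbol\phi$ and a finite $r$th moment under (A.2).*

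For $p=1$, with $\rho=\phi_1$, the estimators in (i) and (iii) are respectively
$$
\tilde\rho=(y_ty_{t+2}-y_{t+1}^2)\,\hat K_1
\qquad\text{and}\qquad
\tilde\rho=-\tfrac12(y_{t+2}-y_t)^2\,\hat K_1, \tag{7}
$$
where $\hat K_1$ is computed from the block with origin $t+2$.

### 3.2 Definition of the efficient estimator

Let $m=\lfloor n^{2/3}\rfloor$. Divide $\{p+1,\dots,n\}$ into consecutive sets $S_1,S_2,S_3,S_4$, where $S_1$, $S_3$ and $S_4$ have $m$ elements each. Denote averages over $S_i$ by $\bar x_i$, $\bar y_i$ and $\bar\varepsilon_i$. Under (A.3), replace all these averages by zero. Put
$$
\hat\Gamma=\frac1m\sum_{t\in S_1}(x_t-\bar x_1)(x_t-\bar x_1)^\top+m^{-1/2}I,
\qquad h_t=\frac{\hat\Gamma^{-1}(x_t-\bar x_1)}{|S_2|},
$$
$$
\mathbf b=\sum_{t\in S_2}h_t(y_t-\bar y_3),\qquad
\mathbf R=I-\sum_{t\in S_2}h_t(x_t-\bar x_3)^\top .
$$
Fix a length $L$ that suffices for all the statistics of Proposition 3 with $r=16$.

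Under (A.3), let $\hat{\boldsymbol\zeta}$ be the average of the estimators of $\boldsymbol\phi$ in Proposition 3(i) over $\lfloor m/L\rfloor$ consecutive blocks of $S_4$. Define
$$
\hat{\boldsymbol\phi}=\mathbf b+\mathbf R\hat{\boldsymbol\zeta}. \tag{8}
$$

Under (A.2), form $J=\lceil\log^2n\rceil$ consecutive groups in $S_4$, each with $M=\lfloor m/(JL)\rfloor$ blocks. Let $\hat\omega_i$ and $\hat{\boldsymbol\zeta}_i$ be the averages over group $i$ of the estimators of $\omega$ and $\omega\boldsymbol\phi$ in Proposition 3(ii). Put $\Pi_0=1$ and $\Pi_i=\prod_{l\le i}(1-\hat\omega_l)$, and define
$$
\hat{\boldsymbol\phi}=\Pi_J\tilde{\boldsymbol\phi}+(1-\Pi_J)\mathbf b+\mathbf R\sum_{i=1}^J\Pi_{i-1}\hat{\boldsymbol\zeta}_i. \tag{9}
$$
Both estimators are defined for all $n\ge n_0$, where $n_0$ depends only on $p$.

**Remark 1.** Corrections with predictable weights, like that in (8), are used by Deshpande et al. (2018) to make bias asymptotically negligible. Jain et al. (2021) process autoregressive data in reverse order for a similar purpose. Here the remaining bias is zero, because $\hat{\boldsymbol\zeta}$ is unbiased conditionally on the data that determine $\mathbf R$.

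**Remark 2.** The simpler form (8) is unavailable when the mean is unknown, because $\phi_1\notin\mathcal A_1$ already for $p=1$, by Theorem 4 below. In (9), stationarity is used only through $\tilde{\boldsymbol\phi}$, whose weight $\Pi_J$ vanishes faster than any power of $1/n$.

## 4 Finite sample and asymptotic results

### 4.1 Exact unbiasedness without variance inflation

**Theorem 1.** *Let (A.1) hold and let $n\ge n_0$. The estimator (9) under (A.2), and the estimator (8) under (A.3), have finite variance and satisfy*
$$
E(\hat{\boldsymbol\phi})=\boldsymbol\phi
$$
*at every parameter value.*

When the roots are stable, let $\Gamma$ be the stationary covariance matrix of $x_t$, and let $\mathbf 1$ be a vector of ones. Under (A.3), $\mu=0$.

**Theorem 2.** *Under the conditions of Theorem 1, suppose that the roots are stable. Then*
$$
\Big\|\hat{\boldsymbol\phi}-\boldsymbol\phi-\frac1n\Gamma^{-1}\sum_{t=p+1}^n(x_t-\mu\mathbf 1)\varepsilon_t\Big\|_2=O(n^{-2/3}\log n).
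$$
*Consequently $n\operatorname{Var}(\hat{\boldsymbol\phi})\to\sigma^2\Gamma^{-1}$ and $\sqrt n(\hat{\boldsymbol\phi}-\boldsymbol\phi)\to^DN(0,\sigma^2\Gamma^{-1})$.*

The limit $\sigma^2\Gamma^{-1}$ is the inverse Fisher information. Thus (P.1) and (P.2) hold together, and the Cramér–Rao bound is attained asymptotically by an estimator that is unbiased in finite samples. The same is true for every linear function of $\boldsymbol\phi$, including the sum of the coefficients.

### 4.2 Roots near unity

Consider the setting of Chen and Yu (2015), with the root now unknown:
$$
y_t=\rho y_{t-1}+\varepsilon_t,\qquad y_0=0,\qquad t=1,\dots,n.
$$
The Cramér–Rao bound is $1/I_n(\rho)$, where $I_n(\rho)=\sigma^{-2}\sum_{t=1}^nEy_{t-1}^2$. The information is of order $n$ at a stable root and $n^2$ at a unit root.

We adapt the stopping device of Borisov and Konev (1977) to a fixed sample size. Fix $\eta\in(0,1/3)$, and in this subsection let $m=\lceil\eta n\rceil$ and $n'=n-65$. For $m<t\le n'$, put
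$$
H=(1-3\eta)\frac nm\sum_{s=1}^my_s^2,\qquad
H_t=H\min\Big\{1,\Big(\frac{n-t}{\eta n}\Big)^3\Big\},
$$
$$
u_t=\min\{R_{t-1},\,y_{t-1}^2/H_t\},\qquad R_t=R_{t-1}-u_t,\qquad R_m=1.
$$
Let $\tilde\rho$ be the first statistic in (7), with $t=n'$ and $N=7$. Define the weighted average
$$
\hat\rho=\sum_{t=m+1}^{n'}u_t\frac{y_t}{y_{t-1}}+R_{n'}\tilde\rho. \tag{10}
$$

**Theorem 3.** *There is an $n_1=n_1(\eta)$ such that the following hold.*

*(i) $E(\hat\rho)=\rho$ for all $n\ge n_1$, $\rho\in\mathbb R$ and $\sigma^2>0$.*

*(ii) For each $a>0$, $I_n(\rho)\operatorname{Var}(\hat\rho)$ is bounded uniformly over $n\ge n_1$, $|\rho|\le1+a/n$ and $\sigma^2>0$.*

*(iii) If $n(1-|\rho_n|)\to\infty$, then $\limsup_nI_n(\rho_n)\operatorname{Var}(\hat\rho)\le(1-3\eta)^{-1}$.*

A single estimator therefore removes all bias at stable, local-to-unity and explosive roots, with no knowledge of the regime. An unknown intercept changes the conclusion.

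**Theorem 4.** *Let $y_t=c+\rho y_{t-1}+\varepsilon_t$ with $y_0=0$, and let $n\ge1$.*

*(i) No statistic has mean $\rho$ for all $\sigma^2>0$ and all $(\rho,c)$ in a non-empty open set.*

*(ii) For every $A>0$ there is a $\delta>0$, independent of $n$, with the following property. If $E(T-1)^2\le A/n^2$ at $(\rho,c,\sigma^2)=(1,0,1)$, then $|E(T)-\rho|\ge\delta/n$ at some point*
$$
\rho=\sigma^2=1-h/n,\qquad c=g/\sqrt n,\qquad 0\le h,g\le1/8.
$$

Part (ii) applies to every jackknife, bootstrap or analytical correction. None can remove the first-order bias uniformly near the unit root while keeping a mean squared error of order $n^{-2}$.

## 5 The fractional parameter

Let $y_t$ follow (1) with $p=q=0$ and $|d|<1/2$, where $\mu$ and $\sigma^2$ are unknown. Let
$$
P(z)=z(z+1)(z+2)(z+3)(z+4).
$$
Let $G$ be the branch of $P^{-1}$ that is positive on $(0,\infty)$. Appendix A shows that it is analytic on $\mathbb C\setminus(-\infty,0]$ and has boundary values on the cut. Define
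$$
X_t=\sqrt{P(1/2)}\;\frac{(1-B)^6y_t}{(1-B)(1+B)^5y_t},\qquad
\hat d=\frac32-\frac1{n-6}\sum_{t=7}^n\operatorname{Re}G(-X_t^2+i0). \tag{11}
$$

**Theorem 5.** *For every $n\ge7$ and all $(d,\mu,\sigma^2)$, $E(\hat d)=d$. The variance of $\hat d$ is finite and is $O(n^{-1})$.*

The construction uses the link between Cauchy expectations and harmonic functions; see McCullagh (1996). Pure autoregressions and fractional noise turn out to be the only cases of (1) that allow exact correction.

**Theorem 6.** *Consider the stationary and invertible model (1), with $d$ either unknown or fixed at zero. Suppose that $q\ge1$, or that $p\ge1$ and $d$ is unknown. Then, for every $n$, none of the unknown parameters among $d,\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q$ has an unbiased estimator. This remains true if $\mu=0$ is known and these parameters are confined to any non-empty open set, provided that $\sigma^2$ ranges over $(0,\infty)$.*

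In particular, one unknown short memory coefficient prevents any correction of the log-periodogram estimator from being exact. The obstruction for $d$ is that a unit root can be exchanged for a unit change in $d$, the ambiguity studied by Li et al. (2025). Analytic continuation carries its effect to parameter sets far from any unit root.

## 6 Discussion

Within the Gaussian ARFIMA family with unknown mean and variance, the dynamic parameters can be estimated without bias precisely for pure autoregressions and pure fractional noise. For autoregressions, complete bias removal has no asymptotic cost.

Exactness relies on Gaussianity. The block lengths were chosen to simplify the proofs, $n_0$ is large, and we make no claim about mean squared error in short samples. We have not shown that an unbiased estimator of $d$ can be efficient. That question remains open, as does exact correction of the coefficient matrices of a vector autoregression.

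## Appendix A: Proofs of Theorems and Propositions

**Proof of Proposition 1.** (i) Constants and sums are immediate. For a product $g_1g_2$, compute $\hat g_1$ with $2r$ moments on one block and $\hat g_2$ with $r$ moments on the next. Iterated conditioning gives $E(\hat g_1\hat g_2\mid\mathcal F_t)=g_1g_2$. The conditional $r$th moment is at most
$$
C\,E\{|\hat g_1|^r(1+|x_{t+L+1}|)^C\mid\mathcal F_t\}.
$$
Given $\mathcal F_t$, the state $x_{t+L+1}$ is Gaussian, with fixed covariance and a mean that is affine in $x_{t+1}$. The Cauchy–Schwarz inequality now gives (2).

(ii) No equation of the recursion contains two of the $y_{t_i}$, and all $p+1$ equations containing $y_{t_i}$ lie in the block. The terms of the log density that involve $y_t$, for $t=t_i$, are
$$
-\tfrac12K_0y_t^2-y_t\Big\{\sum_{j=1}^pK_j(y_{t+j}+y_{t-j})-c\,\phi(1)/\sigma^2\Big\}.
$$
Conditionally on $\mathcal F_0$ and the other observations of the block, the $y_{t_i}$ therefore follow a normal linear regression with slopes $-K_j/K_0$ and error variance $1/K_0$.

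The $Np$ non-constant entries of the design have distinct latest time indices $t_i+j$. Their covariance matrix given $\mathcal F_0$ is thus non-singular. It depends only on $(\boldsymbol\phi,\sigma^2)$, and does so continuously, so on compact sets it is at least $\lambda I$ for some $\lambda>0$. In particular the design has full rank almost surely.

Given the design, $K_0\mathrm{RSS}\sim\chi^2_{N-p-1}$ is independent of
$$
\hat b_j\sim N\big(-K_j/K_0,\ 1/(K_0\Delta_j^2)\big),
$$
where $\Delta_j$ is the distance of column $j$ from the span of the other columns. Given those other columns, $\Delta_j$ is the length of an $(N-p)$-dimensional Gaussian vector with covariance at least $\lambda I$. Lemma B.1 bounds the $r$th moments of $\Delta_j^{-2}$ and $\hat K_0$, and hence that of $\hat K_j$. Finally, $E(1/\chi^2_\nu)=1/(\nu-2)$ gives the stated means. ∎

**Proof of Proposition 2.** Let $u^-$ and $u^+$ be the restrictions of $u$ to $\{1-p,\dots,0\}$ and $\{1,\dots,p\}$, extended by zero. By the definition of $K_j$,
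$$
\sigma^2W(u,v)=\sum_l\big\{(\phi(B)u^-)_l(\phi(B)v^+)_l-(\phi(B)v^-)_l(\phi(B)u^+)_l\big\}.
$$
Only $1\le l\le p$ contributes. For these $l$ we have $\phi(B)u^+=\phi(B)u-\phi(B)u^-$ and $(\phi(B)u^-)_l=-\sum_{j=l}^p\phi_ju_{l-j}$, and likewise for $v$. The products of two terms with superscript $-$ cancel, leaving
$$
\sigma^2W(u,v)=\sum_{j=1}^p\phi_j\sum_{l=1}^j\big\{v_{l-j}(\phi(B)u)_l-u_{l-j}(\phi(B)v)_l\big\}. \tag{12}
$$

Write $1/\phi(z)=\sum_i\psi_iz^i$ as a formal power series, with $\psi_i=0$ for $i<0$. For $l\ge1$ and any roots, $E(y_t\varepsilon_l\mid\mathcal F_0)=\sigma^2\psi_{t-l}$. Comparing coefficients in $-z\phi'(z)/\phi(z)=\sum_i\rho_iz/(1-\rho_iz)$ gives
$$
\sum_{j=1}^pj\phi_j\psi_{k-j}=s_k,\qquad k\ge0. \tag{13}
$$

For (5), the braces in (12) contain $y_{l-j+k}\varepsilon_l-y_{l-j}\varepsilon_{l+k}$. This has conditional mean $\sigma^2\psi_{k-j}$, and (13) applies.

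For (6), the intercept cancels and the braces contain
$$
D_{l-j+k}(\varepsilon_{l+1}-\varepsilon_l)-D_{l-j}(\varepsilon_{l+k+1}-\varepsilon_{l+k}).
$$
The second term has conditional mean zero, because $D_{l-j}$ is $\mathcal F_1$-measurable and $l+k\ge2$. The first has conditional mean $\sigma^2(2\psi_{k-j}-\psi_{k-j-1}-\psi_{k-j+1})$. Apply (13) again. ∎

**Proof of Proposition 3.** Replace each $K_j$ in (5) and (6) by $\hat K_j$ from the next block. The remaining factors are quadratic polynomials in the observations. By Proposition 1(ii), the resulting statistics satisfy (2).

(i) By (5), $s_k\in\mathcal A_0$ for all $k$. Newton's identities express each $\phi_j$ as a polynomial in $s_1,\dots,s_p$, and Proposition 1(i) applies.

(ii) The right side of (6) is $-\sum_i\rho_i^{k-1}(1-\rho_i)^2$, plus the constant $p$ when $k=1$. Hence $\sum_ig(\rho_i)\in\mathcal A_1$ for every real polynomial $g(\rho)$ divisible by $(1-\rho)^2$.

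Fix a real $z$ and take $g(\rho)=(1-\rho)^2(1-\rho z)$. By Newton's identities, $\prod_ig(\rho_i)=\phi(1)^2\phi(z)$ is a polynomial in the sums $\sum_ig(\rho_i)^k$, $1\le k\le p$. It therefore belongs to $\mathcal A_1$. Its coefficients in $z$ are linear combinations of its values at $p+1$ points, so they belong to $\mathcal A_1$ too.

(iii) Let $V_h=E(y_{t+h}-y_t)^2$. Apply (5) to $y-\mu$ and take unconditional expectations to obtain
$$
s_k=\frac12\sum_{j=1}^pjK_j\,(V_{|k-j|}-V_{k+j}).
$$
For $h\le2p$, $V_h$ is linear in the autocovariances $\delta_0,\dots,\delta_{2p-1}$ of $D_t$. Each $\phi_j$ is thus a finite sum of terms $f(\delta)g(K)$, with $f$ and $g$ polynomials.

We claim that every polynomial $f(\delta)$ is the mean of a fixed polynomial in $D_1,\dots,D_{2p}$. For $b\in\mathbb R^{2p}$,
$$
E\Big(\sum_ib_iD_i\Big)^{2l}=(2l-1)!!\,\Big(\sum_{h=0}^{2p-1}\alpha_h(b)\delta_h\Big)^l,
$$
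where $\alpha_0(b)=\sum_ib_i^2$ and $\alpha_h(b)=2\sum_ib_ib_{i+h}$ for $h\ge1$. The map $\alpha$ has Jacobian $2I$ at $(1,0,\dots,0)$, so its range contains an open set. The $l$th powers of the linear forms in an open set span the homogeneous polynomials of degree $l$. This proves the claim.

Multiply this estimator of $f(\delta)$ by the estimator of $g(K)\in\mathcal A_1$ from the block with origin $2p+1$, and sum over the terms. The mean and the moment bound follow from (2). ∎

**Proof of Theorem 1.** The recursion gives
$$
\mathbf b=(I-\mathbf R)\boldsymbol\phi+\Xi,\qquad \Xi=\sum_{t\in S_2}h_t(\varepsilon_t-\bar\varepsilon_3).
$$
Since $|\hat\Gamma^{-1}|\le m^{1/2}$, both $\Xi$ and $\mathbf R$ have moments of all orders. Each $h_t$ is $\mathcal F_{t-1}$-measurable, so $E\Xi=0$. The quantities $\Xi$, $\mathbf R$ and $\tilde{\boldsymbol\phi}$ are $\mathcal F_{n-m}$-measurable.

Under (A.3),
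$$
\hat{\boldsymbol\phi}-\boldsymbol\phi=\Xi+\mathbf R(\hat{\boldsymbol\zeta}-\boldsymbol\phi). \tag{14}
$$
By (2), $\hat{\boldsymbol\zeta}\in L^{16}$ and $E(\hat{\boldsymbol\zeta}\mid\mathcal F_{n-m})=\boldsymbol\phi$. This proves the result for (8).

Under (A.2), the identity $\sum_i\Pi_{i-1}\hat\omega_i=1-\Pi_J$ gives
$$
\hat{\boldsymbol\phi}-\boldsymbol\phi=\Pi_J(\tilde{\boldsymbol\phi}-\boldsymbol\phi)+(1-\Pi_J)\Xi+\mathbf R\mathbf e,
\qquad \mathbf e=\sum_{i=1}^J\Pi_{i-1}(\hat{\boldsymbol\zeta}_i-\hat\omega_i\boldsymbol\phi). \tag{15}
$$

We first bound the moments. Let $\mathcal G_i$ and $\xi_i$ be the past and the state at the start of group $i$. The block errors within the group are martingale differences. By stability, the conditional moments of all later states are bounded by polynomials in $|\xi_i|$, uniformly in time. Burkholder's inequality and (2) yield
$$
E\big\{(|\hat\omega_i-\omega|+|\hat{\boldsymbol\zeta}_i-\omega\boldsymbol\phi|)^{16}\mid\mathcal G_i\big\}^{1/16}\le CM^{-1/2}(1+|\xi_i|)^C. \tag{16}
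$$
Let $w_i$ be $1-\omega$ plus the right side of (16). Then $E\{|(1-\hat\omega_i)/w_i|^{16}\mid\mathcal G_i\}\le1$. By iterated conditioning and Hölder's inequality, for $i\le J$,
$$
\|\Pi_i\|_8\le\Big\|\prod_{l\le i}\frac{1-\hat\omega_l}{w_l}\Big\|_{16}\prod_{l\le i}\|w_l\|_{16J}
\le\big(1-\omega+CM^{-1/2}J^C\big)^i. \tag{17}
$$
The last step uses the Gaussian bound $\|\xi_l\|_r\le C\sqrt r$. Hence $\mathbf e\in L^4$, and every term of (15) is square integrable.

Now $E(\hat\omega_i\mid\mathcal G_i)=\omega$ and $E(\hat{\boldsymbol\zeta}_i\mid\mathcal G_i)=\omega\boldsymbol\phi$. It follows that $E(\mathbf e\mid\mathcal F_{n-m})=0$ and that $E(\Pi_J\mid\mathcal F_{n-m})$ is the constant $(1-\omega)^J$. Each of the three terms in (15) therefore has mean zero. ∎

**Proof of Theorem 2.** With stable roots, averages of $x_t$, $x_tx_t^\top$, $\varepsilon_t$ and $x_t\varepsilon_t$ over $k$ consecutive times differ from their stationary means by $O(k^{-1/2})$ in $L^2$. They are Gaussian polynomials of degree at most two, so the same rate holds in every $L^r$. Thus $\|\hat\Gamma-\Gamma\|_r=O(m^{-1/2})$ for every $r$.

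By Markov's inequality, the probability that $|\hat\Gamma^{-1}|>2|\Gamma^{-1}|$ decreases faster than any power of $1/m$. As $|\hat\Gamma^{-1}|\le m^{1/2}$, all moments of $\hat\Gamma^{-1}$ are bounded. Hence
$$
\|\hat\Gamma^{-1}-\Gamma^{-1}\|_r+\|\mathbf R\|_r=O(m^{-1/2}).
$$

Next,
$$
\hat\Gamma\,\Xi=\frac1{|S_2|}\sum_{t\in S_2}(x_t-\mu\mathbf 1)\varepsilon_t-(\bar x_1-\mu\mathbf 1)\bar\varepsilon_2-(\bar x_2-\bar x_1)\bar\varepsilon_3 .
$$
The last two terms are $O(m^{-1})$ in every $L^r$. Extending the first average to the full sample changes it by $O(\sqrt m/n)$. So $\Xi$ differs from the linear term in the theorem by $O(n^{-2/3})$ in every $L^r$.

Under (A.3), Burkholder's inequality gives $\|\hat{\boldsymbol\zeta}-\boldsymbol\phi\|_4=O(m^{-1/2})$, and (14) yields the expansion.

Under (A.2), $M^{-1/2}J^C\to0$, so (17) gives $\|\Pi_i\|_8\le(1-\omega/2)^i$ for large $n$. Thus $\|\Pi_J\|_8$ decreases faster than any power of $1/n$. By (16) and Hölder's inequality, $\|\mathbf e\|_4=O(M^{-1/2})$. Therefore $\|\mathbf R\mathbf e\|_2=O(m^{-1}\log n)$, and (15) yields the expansion.

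The variance limit follows from orthogonality of the summands of the linear term, and normality from the martingale central limit theorem. ∎

**Proof of Theorem 3.** The estimator is scale invariant, so take $\sigma=1$. The weights in (10) sum to one, so
$$
\hat\rho-\rho=\sum_{t=m+1}^{n'}\frac{u_t}{y_{t-1}}\varepsilon_t+R_{n'}(\tilde\rho-\rho).
$$
Each $u_t$ is $\mathcal F_{t-1}$-measurable and $(u_t/y_{t-1})^2\le u_t/H_t$. By Lemma B.1, $E(1/H)<\infty$ for every $\rho$ once $m\ge3$. Also,
$$
y_ty_{t+2}-y_{t+1}^2=y_t\varepsilon_{t+2}-y_{t+1}\varepsilon_{t+1}.
$$
Since $K_1=-\rho$, Proposition 1(ii) gives $E(\tilde\rho\mid\mathcal F_{n'})=\rho$ and $E(\tilde\rho^2\mid\mathcal F_{n'})\le C(1+y_{n'}^2)$, uniformly for bounded $\rho$.

Thus $\hat\rho-\rho$ is a sum of square integrable martingale differences. This proves (i) and gives
$$
\operatorname{Var}(\hat\rho)\le E(\Lambda/H)+C\,\Pr(R_{n'}>0)^{1/2}\,\|1+y_{n'}^2\|_2, \tag{18}
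$$
where $\Lambda=\max\{1,(\eta n/(n-\tau))^3\}$ and $\tau$ is the last $t$ with $u_t>0$.

(ii) Constants now depend only on $a$ and $\eta$. Let $b_l$ be as in Lemma B.2, and note that $b_l\ge(l/n)b_n$. Since $Ey_t^2\le Cb_n$, we have $I_n\le Cnb_n$ and $\|H\|_{32}\le Cnb_n$. Lemma B.2 gives $\|1/H\|_{32}\le C/(nb_n)$.

Let $65\le l\le\eta n$, and put $Q=\sum_{n-2l<t\le n-l}y_{t-1}^2$. For $n\ge n_1$ these times $t$ exceed $m$. If $R_{n-l}>0$, then $u_t=y_{t-1}^2/H_t$ for all $m<t\le n-l$, and these weights sum to less than one. Hence $Q<H(2l/(\eta n))^3$. Markov's inequality and Lemma B.2 give
$$
\Pr(R_{n-l}>0)\le C(l/n)^{48}\,\|H\|_{32}^{16}\,\|1/Q\|_{32}^{16}\le C(l/n)^{16}. \tag{19}
$$
The event $n-\tau<l$ implies $R_{n-l}>0$, and $n-\tau\ge65$ always. Summing (19) over dyadic ranges of $n-\tau$ gives $E\Lambda^4\le C$. Therefore $\|I_n\Lambda/H\|_2\le C$. With $l=65$, (19) shows that the last term of (18) is $O(n^{-7})$, while $I_n=O(n^2)$. This proves (ii).

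(iii) Here $I_n\sim n/(1-\rho_n^2)$. A sum of $y_t^2$ over an interval of length $\kappa n+O(1)$ has mean $\kappa I_n(1+o(1))$ and variance at most $4n/(1-\rho_n^2)^3=o(I_n^2)$. So, in probability,
$$
H/I_n\to1-3\eta,\qquad I_n^{-1}\sum_{m<t\le(1-\eta)n}y_{t-1}^2\to1-2\eta .
$$
With probability tending to one, the weights are then exhausted by time $(1-\eta)n$, and $\Lambda=1$. The $L^2$ bound above gives uniform integrability, so $E(I_n\Lambda/H)\to(1-3\eta)^{-1}$. ∎

**Proof of Theorem 4.** The argument exhibits a linear relation among derivatives of the likelihood, which makes the second-order bound of Bhattacharyya (1946) infinite.

Put $\rho=\sigma^2=1-h/n$ and $c=g/\sqrt n$. Let $\mathcal L(h,g)$ be the likelihood ratio relative to $h=g=0$, and let $E_0$ denote expectation at that point. Use
$$
(y_t-\rho y_{t-1})^2/\rho=(y_t-y_{t-1})^2+(\rho^{-1}-1)y_t^2+(\rho-1)y_{t-1}^2
$$
to obtain
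$$
\log\mathcal L=-\frac n2\log\rho-\frac{1-\rho}{2\rho}y_n^2-\frac{(1-\rho)^2}{2\rho}\sum_{t<n}y_t^2+\frac c\rho\Big\{y_n+(1-\rho)\sum_{t<n}y_t\Big\}-\frac{nc^2}{2\rho}.
$$
At the origin, $\partial_h\mathcal L=(1-y_n^2/n)/2$ and $\partial_g^2\mathcal L=y_n^2/n-1$. Hence
$$
(\partial_h+\tfrac12\partial_g^2)\mathcal L(0,0)=0. \tag{20}
$$

(i) By Lemma B.3, a statistic $T$ that is unbiased on the stated set is unbiased at every $(\rho,c,\sigma^2)$. Thus $E_0(T\mathcal L)=1-h/n$, and we may differentiate under the expectation. Applying the operator in (20) gives $0=-1/n$, a contradiction.

(ii) Let $Z=\max_t|y_t|/\sqrt n$. For complex $|h|<1/4$ and $|g|<1$ we have $|\rho|\ge3/4$, and so
$$
|\mathcal L|^2\le\exp(5Z^2/12+CZ+C).
$$
At the origin, $\Pr(Z>z)\le2e^{-z^2/2}$, so this bound has an expectation that is bounded in $n$. Consequently
$$
F(h,g)=E_0\{n(T-1)\mathcal L(h,g)\}+h
$$
is holomorphic on this polydisc and bounded by $C\sqrt A+1$. By (20), $(\partial_h+\frac12\partial_g^2)F(0,0)=1$.

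By Montel's theorem, the holomorphic functions with this bound and this derivative condition form a compact family that does not depend on $n$. No member vanishes identically on $[0,1/8]^2$, by the identity theorem. The maximum of $|F|$ on that square is therefore at least some $\delta(A)>0$. At real points, $F=n\{E(T)-\rho\}$. ∎

**Proof of Theorem 5.** The filters $(1-B)^6$ and $(1-B)(1+B)^5$ both remove the mean. On the same seven observations, the first is symmetric and the second antisymmetric. By stationarity their outputs are uncorrelated, and hence independent. Integrating the spectral density gives
$$
\operatorname{Var}\{(1-B)^i(1+B)^{6-i}y_t\}=\frac{\sigma^24^{6-d}}{\pi}\,\frac{\Gamma(i+\frac12-d)\,\Gamma(\frac{13}2-i)}{\Gamma(7-d)},
$$
where $\Gamma(\cdot)$ is the gamma function. With $\nu=3/2-d$, the ratio of the variances for $i=6$ and $i=1$ is $P(\nu)/P(1/2)$. Thus $X_t$ is centred Cauchy with scale $a=\sqrt{P(\nu)}$.

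All zeros of $P$ are real, so all its critical points and critical values are real. Hence $P$ is an unbranched covering over each of the open upper and lower half-planes, and its inverse branches there are single valued. On $(0,\infty)$, $P$ increases from $0$ to $\infty$ with $P'>0$. The positive inverse therefore continues analytically to $\mathbb C\setminus(-\infty,0]$.

The continuation satisfies $G(\bar w)=\overline{G(w)}$ and $|G(w)|\le4+|w|^{1/5}$. It has a limit at the origin, and limits from each side at every other point $w_0$ of the cut, because each cluster set is a connected subset of the finite set $P^{-1}(w_0)$.

The function $\Psi(z)=G(-z^2)$ is thus analytic in the upper half-plane, continuous on its closure, and $O(1+|z|^{2/5})$. Closing the contour in that half-plane gives
$$
E\Psi(X_t)=\int_{-\infty}^\infty\frac{a\,\Psi(x)}{\pi(x^2+a^2)}\,dx=\Psi(ia)=G(P(\nu))=\nu .
$$
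On the real line, $\operatorname{Re}\Psi(x)=\operatorname{Re}G(-x^2+i0)$. Hence $E\hat d=3/2-\nu=d$. The variance is finite because $E|X_t|^{4/5}<\infty$.

Both filter outputs are finite linear combinations of first differences, whose autocovariance at lag $h$ is $O(|h|^{2d-3})$. The correlation between square integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation (Kolmogorov and Rozanov, 1960). The covariances of the summands in (11) are therefore summable, and $\operatorname{Var}(\hat d)=O(n^{-1})$. ∎

**Proof of Theorem 6.** Suppose that $T$ is unbiased for one of the parameters. By Lemma B.3, $E(T)$ is a real analytic function of the covariance matrix of the sample.

Consider the larger parameter set on which $d<1/2$ (or $d=0$, if it is fixed), the autoregressive roots are stable, $(\theta_1,\dots,\theta_q)\in\mathbb R^q$ and $\sigma^2>0$. This set is connected. On it, the spectral density
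$$
\frac{\sigma^2}{2\pi}|1-z|^{-2d}\frac{|\theta(z)|^2}{|\phi(z)|^2},\qquad z=e^{i\lambda},
$$
defines a positive definite covariance matrix that is analytic in the parameters. By the identity theorem, $T$ is unbiased on all of this set.

Let $\alpha_k(z)=(1+z/2)^k$, whose coefficients of degrees $0,\dots,k$ are non-zero. When $q\ge1$, each of the following pairs has a common spectral density but different values of the indicated parameter, with the unlisted parameters held equal.

- For any $\theta_j$, compare $\theta=(1+2z)\alpha_{q-1}$, $\sigma=1$, with $\theta=(1+z/2)\alpha_{q-1}$, $\sigma=2$.
- For any $\phi_j$, compare $(\phi,\theta)=(\alpha_p,\alpha_1)$ with $(\alpha_{p-1},1)$.
- For $d$, compare $(d,\theta)=(0,1-z)$ with $(-1,1)$.

Each pair contradicts unbiasedness.

It remains to treat $q=0$, $p\ge1$ and $d$ unknown. Take $d=-1$ and $\phi=(1-az)\alpha_{p-1}$, and let $a\uparrow1$. Since $|1-z|/|1-az|\le2$ on the unit circle, the covariances converge to those of the model with $d=0$ and $\phi=\alpha_{p-1}$. So $E(T)$ converges to its value in that model. But each of $d,\phi_1,\dots,\phi_p$ has a limit different from its value there, which is again a contradiction. ∎

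## Appendix B: Additional technical results

**Lemma B.1.** *Let $Z\in\mathbb R^k$ be Gaussian, with any mean and with covariance at least $\lambda I$. If $r$ is a positive integer and $k\ge2r+1$, then $\||Z|^{-2}\|_r\le(2r+1)/(\lambda k)$.*

**Proof.** In distribution, $Z=Z'+\sqrt\lambda\,Z''$, with $Z''$ standard normal and independent of $Z'$. Given $Z'$, the variable $|Z|^2/\lambda$ is non-central chi-square, and so is stochastically at least $\chi^2_k$. Finally,
$$
E(\chi_k^2)^{-r}=\prod_{i=1}^r(k-2i)^{-1}\le\{(2r+1)/k\}^r. \qquad ∎
$$

**Lemma B.2.** *In the model of Theorem 3, let $\sigma=1$, $|\rho|\le1+a/n$ and $65\le l\le n$. Put $b_l=\min\{l,1/(1-|\rho|)\}$ if $|\rho|<1$, and $b_l=l$ otherwise. For $t\ge0$, the sum $Q=\sum_{j=1}^ly_{t+j}^2$ satisfies $\|1/Q\|_{32}\le C/(lb_l)$, where $C$ depends only on $a$.*

**Proof.** Given $\mathcal F_t$, the precision matrix of $(y_{t+1},\dots,y_{t+l})$ is at most the tridiagonal Toeplitz matrix with diagonal $1+\rho^2$ and off-diagonal $-\rho$. Its $j$th smallest eigenvalue is therefore at most
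$$
1+\rho^2-2|\rho|\cos\frac{j\pi}{l+1}\le(1-|\rho|)^2+|\rho|\,\frac{\pi^2j^2}{l^2}.
$$
Let $k=\max\{65,\lfloor l/b_l\rfloor\}$, so that $l/(2b_l)\le k\le l$. For $j\le k$ the bound is at most $C/b_l^2$. Project on the corresponding $k$ eigenvectors and apply Lemma B.1 with $\lambda=b_l^2/C$ and $r=32$. ∎

**Lemma B.3.** *Suppose that $T$ is integrable under $N(v_0,\sigma^2\Sigma_0)$ for every $\sigma^2>0$, where $\Sigma_0$ is positive definite. Then its expectation under $N(v,\Sigma)$ is finite and real analytic in $(v,\Sigma)$, for all $v$ and all positive definite $\Sigma$. It may be differentiated under the integral sign.*

**Proof.** Taking $\sigma^2$ large shows that $\int|T(y)|e^{-\epsilon|y|^2}dy<\infty$ for every $\epsilon>0$. On a small complex neighbourhood of any $(v,\Sigma)$, the Gaussian density is holomorphic in the parameters and is bounded in modulus by $Ce^{-\epsilon|y|^2}$ for some $\epsilon>0$. The integral is therefore holomorphic there, and Cauchy's formula justifies the differentiation. ∎
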